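# Age of Information of Passive Users under Many Interferers: Universal Bounds and a Prime-Power Dichotomy for Second-Order Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** A passive user refreshes its information only in slots that all active users leave idle. We study its age of information (AoI) when $M$ independent interferers follow a common policy with arbitrary memory, $M\to\infty$, and the per-slot duty cycle tends to $\lambda\in(0,1)$. Let $q=1/(1-\lambda)$.

We first show that slotted ALOHA asymptotically minimizes the variance of the number of free slots. Attaining this minimum forces an exponential AoI law if and only if $q$ is not a prime power.

We then prove a lower bound on the AoI tail for all such policies, which is exact at infinitely many deadlines when $q$ is a prime power. It places the mean passive AoI of ALOHA within a factor $1+\lambda$ of optimal.

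Finally, for $\lambda<1/2$, every fixed irreducible aperiodic finite-state policy is asymptotically optimal in every passive AoI moment, among policies whose free-slot counts have light tails. This fails at $\lambda=1/2$.

## I. Introduction

Sensing and surveillance systems depend on fresh data, and age of information (AoI) [1] is the usual measure of freshness. Fan, Zhong, Hou and Kam [2], [3] studied AoI in a random access network that also contains *passive users*, such as jammer detectors and radio telescopes. These users never transmit, and they can observe the channel only when no active user does.

Their method is the second-order analysis of Guo *et al.* [4], which approximates AoI from the mean and temporal variance of the update process. With it they optimize a two-state policy [2] and a Wait-and-Go policy [3]. The approximation is supported by simulation, and recent work still takes it as an assumption [5]. For active users, rigorous analyses are available for backoff policies [6] and protocol sequences [7]. These do not treat passive users.

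Two questions therefore remain. Do the mean and variance really determine passive AoI? Could a policy outside these small families serve passive users better?

There are two obstacles. First, AoI depends on correlations of every order, while the variance controls only pairs. Poisson approximation from two moments [8] needs an additional weak-dependence condition, which an arbitrary policy may lack. Second, the elementary bound on the mean AoI, one half of the reciprocal update rate, is a factor of two below ALOHA.

We study both questions for many interferers at a fixed duty cycle. Our approach is to set aside finitely many interferers and examine the slots that all the others leave idle. When the variance is minimal, these slots form a matroid. The growth rate theorem of Geelen, Kung and Whittle [9] then shows that dependence among them can survive only at prime powers. The same reduction gives a lower bound for every policy, and the exact optimum for $\lambda<1/2$ under a tail condition.

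Several ingredients are classical. Our exceptional policies use Singer's difference sets [10]. Frankl and Füredi [11] studied the same hyperplane systems as multiply intersecting families of small degree. The problem can also be read as coupon collecting with group drawings, treated for uniformly drawn groups in [12]. An analogous one-sided exponential law holds for hitting times in processes of positive entropy [13].

Section II describes the model. Section III determines when minimal variance forces the exponential law, and Section IV optimizes over policies. Section V compares the resulting moments, and Section VI concludes. Longer proofs are in the Appendix.

## II. System Setting

Time is slotted, and a passive user hears $M$ *interferers*. Their activity processes are independent and identically distributed. Each interferer transmits in any given slot with probability $\lambda_M$. We call the common law of these processes a *policy*. It may depend on $M$, have arbitrary memory, and use a common clock.

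The network in [2] has $C$ clusters of $N$ active users. An interferer may be one active user, so that $M=CN$. It may also be a whole cluster with any internal protocol, so that $M=C$. Protocol sequences are covered when each interferer draws its sequence and a uniform shift independently. Centrally assigned distinct sequences are not covered.

Throughout, $M\to\infty$ and $\lambda_M\to\lambda\in(0,1)$. Define
$$\beta:=1-\lambda,\qquad q:=1/\beta,\qquad p:=(1-\lambda_M)^M .$$
A slot is *free* if every interferer is idle in it. This has probability $p$, the quantity called $m_p$ in [2].

The passive AoI equals $1$ in a free slot and otherwise grows by one. Let $AoI_p$ be its value in slot $0$, and let $A_M:=p\,AoI_p$. Let $Z_M(x)$ count the free slots among the last $\lfloor x/p\rfloor$ slots. Then
$$P(A_M>x)=P(Z_M(x)=0),\qquad E[Z_M(x)]\to x. \tag{1}$$

Under slotted ALOHA, $\operatorname{Var}Z_M(x)\to x$, $P(A_M>x)\to e^{-x}$, and $E[A_M^z]\to z!$ for every positive integer $z$. Our aim is to minimize the tail and the moments of $A_M$ at a given $\lambda$.

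## III. The Second Order Model for Passive AoI

The ratio $\operatorname{Var}Z_M(x)/E[Z_M(x)]$ is the ratio $v_p^2/m_p$ of temporal variance to mean in [2], measured on the time scale of the AoI. Second-order optimization seeks to minimize it. The first theorem describes what this minimization achieves.

**Theorem 1.**

(a) For all policies and all $x>0$, $\liminf \operatorname{Var}Z_M(x)\ge x$.

(b) Suppose that $q$ is not a prime power. If $\operatorname{Var}Z_M(x)\to x$, then $Z_M(x)$ converges in distribution to $\mathrm{Poisson}(x)$. If this holds for every $x$, then $A_M$ converges in distribution to $\mathrm{Exp}(1)$.

(c) Suppose that $q$ is a prime power. With a common clock, there is a policy whose free-slot process has exactly the mean and covariances of ALOHA, although $A_M\le2/\lambda$ always. There is also a stationary policy for which the implication in (b) fails at some $x$.

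The exceptional duty cycles are thus $\frac12,\frac23,\frac34,\frac45,\frac67,\frac78,\dots$. The value $\frac56$ is not exceptional, and neither is any $\lambda<\frac12$.

We begin with the exceptional policies. Let $q$ be a prime power and fix an integer $j\ge0$. Put $n=M+1-j$ and $k=(q^n-1)/(q-1)$. Let $\alpha$ be primitive in $GF(q^n)$, and let $\operatorname{Tr}$ be the trace to $GF(q)$.

Under policy $G_j$, each interferer draws a uniform nonzero $\xi\in GF(q^n)$ once, and is idle in slot $t$ exactly when $\operatorname{Tr}(\xi\alpha^t)=0$. Policy $G_{\rm sync}$ takes $j=0$ and redraws $\xi$ uniformly from the whole field at every multiple of $k$.

**Lemma 1.**

(i) $G_j$ is stationary, $\lambda_M\to\lambda$, and $P(A_M>\beta^j/\lambda)\to\prod_{i\ge j}(1-\beta^i)$.

(ii) Under $G_0$, $A_M\le1/\lambda$, and every moment of every $Z_M(x)$ is bounded in $M$. For $x<1/\lambda$,
$$\operatorname{Var}Z_M(x)\to x,\qquad \limsup P(A_M>x)\le1-\lambda x .$$
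Hence $\limsup E[A_M^z]\le\lambda^{-z}/(z+1)$. If $q=2$, then also $\limsup E[A_M]\le 11/12$.

(iii) Under $G_{\rm sync}$, $\lambda_M=\lambda$, the free-slot indicators are pairwise independent, and $A_M\le2/\lambda$.

*Proof.* See Appendix A. ∎

Next we introduce a limit object for arbitrary policies. A *configuration* is a finite set $W$ together with a law $\nu$ for a random subset $B\subseteq W$. It represents a set of slots and the idle slots of one further interferer. Write
$$X_t:=\mathbf 1\{t\in B\},\qquad X_S:=(X_t)_{t\in S},\qquad h(S):=\nu(S\subseteq B).$$
To *thin* a configuration, draw $B$ and keep only its points, with their marginal law under $\nu$. Thinning $L$ times amounts to intersecting $L$ independent copies of $B$.

A *limit family* is a sequence of random configurations $W_0,W_1,\dots$ with three properties:

- every point has $h(\{t\})=\beta$;
- thinning $W_{L+1}$ gives the law of $W_L$;
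- $E|W_0|<\infty$.

For any given $L$, we realize $W_0$ by thinning $W_L$ exactly $L$ times. We put $Z:=|W_0|$ and $\Lambda_L:=\beta^L|W_L|=E[Z\mid W_L]$.

**Lemma 2.** Consider windows of $k_M$ slots with $k_Mp\to x<\infty$. Every subsequence has a further subsequence along which the number of free slots converges in distribution to the variable $Z$ of a limit family, with $E[Z]\le x$.

*Proof.* Let $W_L^{(M)}$ consist of the window slots left idle by interferers $L+1,\dots,M$, equipped with the law of one interferer's idle set. Its mean size tends to $xq^L$.

Up to relabeling, configurations of bounded size form a compact space. By tightness and a diagonal argument, the laws of all the $W_L^{(M)}$ converge along a common subsequence. The thinning kernel preserves bounded continuous functions, so the thinning relations pass to the limit. Fatou's lemma gives $E[Z]\le x$. ∎

The *type* of an ordered tuple of distinct points is the joint law of their indicators. For a Borel set $\mathcal N$ of types, let $c_L(\mathcal N)$ be the expected number of tuples in $W_L$ with type in $\mathcal N$. A tuple survives one thinning with probability $h$, so
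$$dc_L=h\,dc_{L+1},\qquad dc_0=h^L\,dc_L. \tag{2}$$
In particular, no $c_L$ charges $\{h=0\}$, and all the $c_L$ have the same null sets. We simply call these sets *null*.

**Lemma 3.** Suppose that $h\le b$ on $\mathcal N$, and let $Y_L$ count the tuples of $W_L$ with type in $\mathcal N$. If the sequence $a^LY_L$ is tight for some $a>b$, then $\mathcal N$ is null. Consequently, almost surely,
$$h(\{s,t\})\ge\beta^2\quad\text{for all }s,t\in W_L. \tag{3}$$

*Proof.* For every $K$,
$$P(Y_0>0)\le P(a^LY_L>K)+K(b/a)^L .$$
Let $L\to\infty$ and then $K\to\infty$. For (3), use $Y_L\le|W_L|^2$, take $a=\beta^2$, and let $b$ range over the rationals below $a$. ∎

The next lemma is the main step toward Theorem 1.

**Lemma 4.** Suppose that, in a limit family, almost surely all pairs of distinct points have $h=\beta^2$, and that $\Lambda_L\to x$ in probability. If $q$ is not a prime power, then $Z$ is $\mathrm{Poisson}(x)$.

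*Proof.* See Appendix B. ∎

*Proof of Theorem 1.* Suppose that $\operatorname{Var}Z_M(x)\to v\le x$ along a subsequence, and apply Lemma 2. Bounded second moments give $E[Z]=x$. Fatou's lemma gives $E[Z(Z-1)]\le v+x^2-x$.

Restrict $c_0$ to pairs, where its total mass is $E[Z(Z-1)]$. By (2), (3) and dominated convergence,
$$E[\Lambda_L^2]=\beta^Lx+\int(\beta^2/h)^L\,dc_0\ \longrightarrow\ c_0\{h=\beta^2\}.$$
Since $E[\Lambda_L]=x$, it follows that
$$x^2\le c_0\{h=\beta^2\}\le E[Z(Z-1)]\le v+x^2-x\le x^2 .$$
Thus $v=x$, which proves (a).

Equality throughout also shows that pairs with $h>\beta^2$ are null and that $\Lambda_L\to x$ in mean square. If $q$ is not a prime power, Lemma 4 identifies every subsequential limit as $\mathrm{Poisson}(x)$. With (1), this proves (b).

Part (c) follows from Lemma 1(ii) and (iii), since $1-\lambda x<e^{-x}$ for $x$ close to $1/\lambda$. ∎

## IV. AoI Optimization over All Policies

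We now drop the assumption on the variance. The following bound holds for every policy in Section II.

**Theorem 2.**

(a) For all policies and $0<x\le1/\lambda$,
$$\liminf P(A_M>x)\ \ge\ \prod_{i\ge0}\left(1-\lambda\beta^ix\right). \tag{4}$$
Consequently, for every positive integer $z$,
$$\liminf E[A_M^z]\ \ge\ \frac{z!}{(1+\lambda)(1+2\lambda)\cdots(1+z\lambda)}. \tag{5}$$

(b) If $q$ is a prime power, then for each $j\ge0$ the policy $G_j$ attains (4) at $x=\beta^j/\lambda$.

(c) No policy guarantees $A_M\le x+o(1)$ almost surely with $x<1/\lambda$. Such a guarantee with $x=1/\lambda$ is possible if and only if $q$ is a prime power.

Below duty cycle one half we can find the exact optimum, under a condition on the tails of the free-slot counts. A policy has *light bursts* if, for all $x,\theta>0$,
$$\limsup_{M\to\infty}P(Z_M(x)\ge b)=O(b^{-\theta})\qquad(b\to\infty).$$
This condition concerns only the counts, and no mixing or Markov property is assumed. By a *fixed Markov policy* we mean one driven by a stationary, irreducible, aperiodic, finite-state chain that does not depend on $M$.

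**Theorem 3.** Let $\lambda<1/2$. Every policy with light bursts satisfies
$$\liminf P(A_M>x)\ge e^{-x},\qquad \liminf E[A_M^z]\ge z!$$
for all $x>0$ and all positive integers $z$. Every fixed Markov policy has light bursts and attains all these bounds.

At $\lambda=1/2$, the policy $G_0$ has light bursts and satisfies $\limsup E[A_M^z]<z!$ for every $z$.

Four lemmas are needed. Define $F(y):=\prod_{i\ge0}(1-\beta^iy)$. Let $F_+=F$ on $[0,1]$ and $F_+=0$ on $(1,\infty)$.

**Lemma 5.** The function $F_+$ is convex and nonincreasing. If a configuration $W$ has marginals $\beta$ and satisfies (3), then $L$ thinnings leave it empty with probability at least $F_+\big(\beta^L(\beta+\lambda|W|)\big)$.

*Proof.* See Appendix C. ∎

Under a moment condition, no pattern on other slots favors idleness at a given slot more than the all-idle pattern does.

**Lemma 6.** Suppose that $Z$ has finite moments of all orders. Almost surely, for every $S\subseteq W_L$, every $u\in W_L\setminus S$, and every pattern $y$ with $\nu(X_S=y)>0$,
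$$\nu(X_u=1\mid X_S=y)\le\frac{h(S\cup\{u\})}{h(S)}. \tag{6}$$

*Proof.* See Appendix D. ∎

For $u\in W_L$, let $N(u):=\{t\in W_L:h(\{t,u\})>\beta^2\}$. This set contains $u$. The threshold $1/2$ enters in the next lemma.

**Lemma 7.** Suppose that $Z$ has finite moments of all orders and that $\beta>1/2$. Almost surely, each $X_u$ is independent under $\nu$ of the whole vector $X_{W_L\setminus N(u)}$.

*Proof.* Otherwise, take a minimal $S\subseteq W_L\setminus N(u)$ such that $X_u$ is not independent of $X_S$. By (3), $X_u$ is independent of each single indicator in $S$, so $|S|\ge2$.

Put $g(y):=E_\nu[(X_u-\beta)\mathbf 1\{X_S=y\}]$. By minimality, $g$ changes sign whenever one coordinate of $y$ is flipped. Hence $g(y)=\delta(-1)^{\text{number of zeros of }y}$ for some $\delta\ne0$, and every pattern has positive probability. Inequality (6) becomes
$$\frac{g(y)}{\nu(X_S=y)}\le\frac{\delta}{h(S)} .$$
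A pattern with one zero shows that $\delta>0$. A pattern $y$ with exactly two zeros, at $s_1$ and $s_2$, then gives $\nu(X_S=y)\ge h(S)$.

Let $R=S\setminus\{s_1,s_2\}$. Averaging (6) over the patterns on $R$ gives $h(R\cup\{s_i\})\ge\beta h(R)$. By inclusion–exclusion,
$$\nu(X_S=y)-h(S)=h(R)-h(R\cup\{s_1\})-h(R\cup\{s_2\})\le(1-2\beta)h(R)<0 ,$$
a contradiction. ∎

**Lemma 8.** A fixed Markov policy has $\operatorname{Var}Z_M(x)\to x$ for all $x$, and $v_p^2/m_p\to1$. If $q$ is not a prime power, it has light bursts, $P(A_M>x)\to e^{-x}$, and $E[A_M^z]\to z!$.

*Proof.* See Appendix E. ∎

*Proof of Theorem 2.* Take a limit family from Lemma 2. By (3), Lemma 5 and Jensen's inequality,
$$P(Z=0)\ge E\big[F_+(\beta^{L+1}+\lambda\Lambda_L)\big]\ge F_+\big(\beta^{L+1}+\lambda E[Z]\big). \tag{7}$$
Letting $L\to\infty$ proves (4).

For $y\in[0,1]$ we have $1-\beta^iy\ge(1-y)^{\beta^i}$. The right side of (4) is therefore at least $(1-\lambda x)^{1/\lambda}$. Integrating against $zx^{z-1}dx$ and using Fatou's lemma gives (5).

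Part (b) is Lemma 1(i). The first assertion of (c) follows from (4), and $G_0$ attains $x=1/\lambda$ when $q$ is a prime power.

Conversely, a guarantee with $x=1/\lambda$ gives a limit family with $Z\ge1$ and $E[Z]\le1/\lambda$. By (7), *every* limit family with $Z\ge1$ satisfies
$$E[Z]\ge1/\lambda,\qquad |W_L|\ge n_L:=(q^L-\beta)/\lambda\quad\text{almost surely}.$$
Merging points whose indicators agree almost surely produces another such family. Pairs with $h=\beta$ must therefore be null, since otherwise merging would lower $E[Z]$ below $1/\lambda$. We also obtain $E[|W_L|-n_L]=\beta/\lambda$, so $\Lambda_L\to1/\lambda$ in probability.

Put $w=|W_L|$ and $\Gamma_L=\sum_{s\ne t}(h(\{s,t\})-\beta^2)$. Since $n_{L-1}\le|B|\le w$ almost surely,
$$\beta\lambda w+\Gamma_L=\operatorname{Var}_\nu|B|\le\lambda w(\beta w-n_{L-1}).$$
As $\beta n_L=n_{L-1}+\beta$, this says $\Gamma_L\le\beta\lambda w(w-n_L)$. Hence $\beta^L\Gamma_L$ is tight.

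By (3), at most $\Gamma_L/\eta$ pairs have $h\in[\beta^2+\eta,\beta-\eta]$. Lemma 3 with $a=\beta$ shows that these pairs are null for every $\eta>0$. Thus all pairs have $h=\beta^2$. Since $Z\ge1$ is not Poisson, Lemma 4 forces $q$ to be a prime power. ∎

*Proof of Theorem 3.* Take a limit family from Lemma 2. Light bursts imply that $Z$ has all moments. We use a one-sided form of the Chen–Stein argument [8].

Condition on $W_L$. For $s\in[0,1]$, put $\varphi(s):=E[s^Z\mid W_L]$, and put $Z_u:=|W_0\setminus N(u)|$. By Lemma 7, $Z_u$ is conditionally independent of the event $\{u\in W_0\}$. On this event $Z_u\le Z-1$. Moreover, $Z_u\neq Z$ with conditional probability at most $\beta^L|N(u)|$. Therefore
$$\varphi'(s)=\sum_uE\big[\mathbf 1\{u\in W_0\}s^{Z-1}\mid W_L\big]\le\beta^L\sum_uE\big[s^{Z_u}\mid W_L\big]\le\Lambda_L\varphi(s)+\varepsilon_L,$$
where $\varepsilon_L:=\beta^{2L}\sum_u|N(u)|$.

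Integrating $(e^{-\Lambda_Ls}\varphi)'\le\varepsilon_L$ over $[0,1]$ gives $\varphi(0)\ge e^{-\Lambda_L}-\varepsilon_L$. Since $c_0$ is finite on pairs, (2) gives
$$E[\varepsilon_L]=\beta^LE[Z]+\int_{h>\beta^2}(\beta^2/h)^L\,dc_0\to0 .$$
Jensen's inequality now yields $P(Z=0)\ge e^{-E[Z]}\ge e^{-x}$. The moment bounds follow by Fatou's lemma.

Lemma 8 gives attainment, because $1<q<2$. The claim at $\lambda=1/2$ follows from Lemma 1(ii), because $2^z/(z+1)<z!$ for $z\ge2$. ∎

## V. Comparison of Policies

The table collects asymptotic values and bounds. No simulation is involved.

| Policy or formula | $E[A_M]$ | $E[A_M^2]$ |
|---|---|---|
| Any policy | $\ge\frac1{1+\lambda}$ | $\ge\frac2{(1+\lambda)(1+2\lambda)}$ |
| Light bursts, $\lambda<1/2$ | $\ge1$ | $\ge2$ |
| Fixed Markov policy, $\lambda<1/2$ | $1$ | $2$ |
| Approximation in [2] for that policy | $1$ | $7/3$ |
| $G_0$ at $\lambda=1/2$ | $\le11/12$ | $\le4/3$ |

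The fourth row comes from inserting $m_p\to0$ and $v_p^2/m_p\to1$ into Theorem 2 of [2]. In this regime the inverse Gaussian formula is exact for the mean, but it overstates the second moment by a factor $7/6$.

The designs in [2] use $\lambda\le1/N$, so Theorem 3 applies when $N\ge3$. At a given such duty cycle, ALOHA, the two-state policy and Wait-and-Go serve passive users equally well in the limit, and no policy with light bursts does better. The choice among them can therefore be made for the active users alone.

## VI. Conclusion

For many independent, identically distributed interferers, minimal variance forces an exponential passive AoI exactly when $1/(1-\lambda)$ is not a prime power. No policy improves the limiting mean of ALOHA by more than a factor $1+\lambda$. Below duty cycle one half, no policy with light bursts improves any limiting moment.

We have not removed the light-burst condition from Theorem 3. Theorem 2 limits what could be gained without it. Rates of convergence in $M$ and non-identical interferers also remain open.

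## Appendix

### A. Proof of Lemma 1

The elements $\alpha^t$ run through the points of the projective space $PG(n-1,q)$ with period $k$. The map $\operatorname{Tr}(\xi\,\cdot)$ is a uniform nonzero linear functional. A time shift multiplies $\xi$ by $\alpha$, so $G_j$ is stationary.

An interferer is idle on a set of slots spanning dimension $r$ with probability
$$\frac{q^{n-r}-1}{q^n-1}\le q^{-r}. \tag{8}$$
For fixed $r$, the ratio of the two sides is $1+O(q^{-M})$. Hence $\lambda_M\to\lambda$, and $kp$ tends to $\beta^j/\lambda$ from below.

*(i)* A window of $\lfloor\beta^j/(\lambda p)\rfloor$ slots contains a full period. It has no free slot exactly when the $M$ functionals span the dual space. Allowing zero functionals changes this probability by at most $Mq^{-n}$. It therefore equals
$$\prod_{i=0}^{n-1}(1-q^{i-M})+o(1)\to\prod_{i\ge j}(1-\beta^i).$$

*(ii)* When $j=0$, the $M$ equations in $M+1$ unknowns have a nonzero solution. So $AoI_p\le k$.

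A period contains $O(k^r)$ tuples of a given length and of rank $r$. By (8), each is free with probability at most $q^{-rM}$. This bounds every moment of $Z_M(x)$, since the window is covered by a bounded number of periods. The case $r=2$ of (8) gives the variance for $x<1/\lambda$.

By stationarity, $P(AoI_p=i)$ is nonincreasing in $i$. Thus $AoI_p$ is stochastically at most uniform on $\{1,\dots,k\}$, which gives the tail and moment bounds. For $q=2$, Bonferroni's inequality also bounds the limiting tail by $1-x+x^2/2$. Therefore
$$\limsup E[A_M]\le\int_0^1\Big(1-x+\frac{x^2}2\Big)dx+\int_1^2\Big(1-\frac x2\Big)dx=\frac{11}{12}.$$

*(iii)* A uniform functional takes independent uniform values at representatives of two distinct projective points. Different frames use independent functionals. Each frame contains a free slot, so $AoI_p<2k$, while $kp<1/\lambda$. ∎

### B. Proof of Lemma 4

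*Step 1: each $W_L$ is a matroid.* Call a set of points independent if their indicators are mutually independent under $\nu$. For an independent set $S$ of size $n$ and a point $u\notin S$, put
$$d(S,u):=\max_y\big|E_\nu[(X_u-\beta)\mathbf 1\{X_S=y\}]\big| .$$
Then $S\cup\{u\}$ is independent exactly when $d(S,u)=0$.

The variables $X_u-\beta$ are orthogonal. Bessel's inequality, summed over $y$, gives $\sum_ud(S,u)^2\le\beta\lambda$. So at most $|W_L|^n/\eta^2$ such tuples $(S,u)$ have $d(S,u)\ge\eta$.

Apply Lemma 3 with $a=\beta^n$, for all rational $\eta>0$ and $b<a$. It shows that, almost surely, $h(S\cup\{u\})=h(S)$ whenever $S$ is independent and $S\cup\{u\}$ is not. In other words, $S\subseteq B$ then implies $u\in B$.

It follows that $h(T)=\beta^{|I|}$ for every maximal independent subset $I$ of any set $T$. All such $I$ therefore have the same size. Thus $W_L$ is a simple matroid, with a rank function $r$ satisfying
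$$h(T)=q^{-r(T)}. \tag{9}$$

*Step 2: these matroids have at most quadratically many points.* Let $\mathcal M_q$ be the class of all matroids that admit a random subset $B$ satisfying (9). It is minor-closed: deletion corresponds to taking a marginal, and contraction of $e$ to conditioning on $e\in B$.

As in the critical problem [14], inclusion–exclusion gives
$$0\le\nu(B=\emptyset)=q^{-r}\chi(q),$$
where $\chi$ is the characteristic polynomial and $r$ is the rank of the matroid. This excludes two kinds of matroid.

- The $m$-point line has $\chi(q)=(q-1)(q-m+1)$, which is negative for large $m$.
- For a prime power $q_0$, the geometry $PG(r-1,q_0)$ has $\chi(q)=\prod_{i=0}^{r-1}(q-q_0^i)$. As $q>1$ is not a power of $q_0$, we can choose $r$ with $q_0^{r-2}<q<q_0^{r-1}$. Then $\chi(q)<0$.

We use the growth rate theorem [9] in the following form. *If a minor-closed class omits some simple rank-2 matroid, and for every prime power $q_0$ omits some $GF(q_0)$-representable matroid, then there is a constant $c$ such that its simple members of rank $r$ have at most $cr^2$ elements.* This applies to $\mathcal M_q$.

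*Step 3: circuits would force exponential growth.* Suppose that circuits of size $n+1$ are not null, where $n\ge2$. They have $h=q^{-n}$. Let $Y_L$ count them as ordered tuples, and put $Q=q^L$. For all $K,\delta>0$,
$$0<P(Y_0>0)\le\frac{E[Z]}K+P\big(|W_L|\le KQ,\ Y_L\ge\delta Q^n\big)+\delta .$$
Fix $K$ large and $\delta$ small. Then, for every $L$, some simple matroid in $\mathcal M_q$ has at most $KQ$ elements and at least $\delta Q^n$ ordered circuits of size $n+1$.

Given a set $R$ of $n-2$ elements, call a triple $T$ disjoint from $R$ a *triangle* if $R\cup T$ is a circuit. By pigeonhole, some $R$ has at least $2\epsilon KQ^2$ triangles, where $\epsilon=\delta K^{1-n}/12$.

Repeatedly delete any element lying in fewer than $\epsilon Q$ remaining triangles. This destroys at most $\epsilon KQ^2$ triangles. A nonempty set $V$ remains, each of whose elements lies in at least $\epsilon Q$ triangles inside $V$.

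By Step 2, a set of rank $n$ has at most $D:=cn^2$ elements, so each pair lies in at most $D$ triangles. Call two elements *neighbors* if they share a triangle inside $V$. Each element of $V$ has at least $\epsilon Q/D$ neighbors.

We now grow a span, using an argument familiar from locally correctable codes [15]. Start with $G=R\cup\{v\}$ for some $v\in V$, and write $U=V\cap\operatorname{cl}(G)$.

While $|U|\le\epsilon Q/(2D)$, every element of $U$ has at least $\epsilon Q/(2D)$ neighbors outside $U$. By averaging, some $u\in V\setminus U$ has at least $\epsilon|U|/(2KD)$ neighbors in $U$.

Each such neighbor $y$ gives a triangle $\{y,u,w\}$ with $w\in V\cap\operatorname{cl}(G\cup\{u\})$. We have $w\notin U$, since otherwise $u\in\operatorname{cl}(G)$. Each $w$ arises from at most $D$ choices of $y$. Adding $u$ to $G$ therefore multiplies $|U|$ by at least $1+\epsilon/(2KD^2)$.

After $O(L)$ steps we obtain more than $\epsilon q^L/(2D)$ elements of total rank $O(L)$. For large $L$ this contradicts Step 2.

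*Step 4.* There are thus no circuits, and all indicators in $W_L$ are mutually independent. Given $W_L$, the variable $Z$ is $\mathrm{Binomial}(|W_L|,\beta^L)$. Since $\Lambda_L\to x$ in probability, $Z$ is $\mathrm{Poisson}(x)$. ∎

### C. Proof of Lemma 5

Write $F(t)=(1-t)H(t)$, where $H(t)=F(\beta t)$. On $[0,q]$, the function $H$ is a convergent product of nonnegative decreasing affine functions. Hence
$$H\ge0,\qquad H'\le0,\qquad H''\ge0,\qquad H'''\le0\qquad\text{on }[0,q]. \tag{10}$$
The same signs hold for $F$ on $[0,1]$, and $F(1)=0$. So $F_+$ is convex and nonincreasing.

We use the classical method of polynomial minorants for moment problems. Fix $0<y\le q$ and put $m=\beta y\le1$. Let $\Pi$ be the polynomial of degree at most two that is tangent to $F$ at $m$ and equals $F$ at $y$.

By (10) and the product rule for divided differences, for $t\in[0,1]$,
$$F[m,m,y]=(1-m)H[m,m,y]-H[m,y]\ge0,$$
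$$F[t,m,m,y]=(1-t)H[t,m,m,y]-H[m,m,y]\le0 .$$
The first inequality says that $\Pi$ is convex. The second, together with
$$F(t)-\Pi(t)=F[t,m,m,y]\,(t-m)^2(t-y),$$
gives $\Pi\le F$ on $[0,\min(1,y)]$. If $y>1$, then $\Pi(1)\le0$ and $\Pi(y)=F(y)\le0$, so $\Pi\le0$ on $[1,y]$. In all cases $\Pi\le F_+$ on $[0,y]$.

Now let $L\ge1$ and $n=|W|$, and set
$$y=\beta^{L-1}(\beta+\lambda n),\qquad T=\beta^{L-1}(\beta+\lambda|B|)\in[0,y].$$
The variable $|B|$ has mean $\beta n$ and, by (3), variance at least $\beta\lambda n$.

Compare it with a variable that equals $n$ with probability $\beta/(\beta+\lambda n)=\beta^L/y$ and equals $\beta(n-1)$ otherwise. This variable has mean $\beta n$ and variance exactly $\beta\lambda n$. Its two values correspond to $T=y$ and $T=\beta y$.

If $y\le q$, then, because $\Pi$ is a convex polynomial of degree at most two,
$$E_\nu F_+(T)\ge E_\nu\Pi(T)\ge\frac{\beta^L}{y}F(y)+\Big(1-\frac{\beta^L}{y}\Big)F(\beta y)=(1-\beta^L)F_+(\beta y). \tag{11}$$
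The last equality uses $F(y)=(1-y)F(\beta y)$. If $y>q$, the inequality between the two ends of (11) is trivial.

Put $\kappa_L=\prod_{i>L}(1-\beta^i)^{-1}\ge1$. We claim that $L$ thinnings empty $W$ with probability at least $\kappa_LF_+(\beta^L(\beta+\lambda n))$.

For $L=0$, this expression equals $\mathbf 1\{n=0\}$. Property (3) is inherited by subsets, and $\kappa_L=(1-\beta^L)\kappa_{L-1}$. So (11) gives the induction step. ∎

### D. Proof of Lemma 6

Fix $n=|S|\ge1$ and a pattern $y$. The types that violate (6) are covered by countably many sets $\mathcal N$ of the form
$$h(S)\ge a,\quad h(S\cup\{u\})\le b,\quad\nu(X_S=y)\ge\gamma,\quad\nu(X_u=1\mid X_S=y)\ge f,$$
where $a,b,\gamma,f$ are positive rationals with $fa>b$. Suppose that $c_0(\mathcal N)>0$.

In $W_L$, let $Y$ count the $n$-tuples $S$ with $h(S)\ge a$. Let $J$ be the largest number of points $u$ that complete a single $S$ to a type in $\mathcal N$. By (2),
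$$E[YJ]\ge c_L(\mathcal N)\ge b^{-L}c_0(\mathcal N),\qquad E[Y]\le a^{-L}E[Z^n].$$
Since $\Lambda_L=E[Z\mid W_L]$, Jensen's inequality gives
$$E[Y^2]\le E|W_L|^{2n}\le q^{2nL}E[Z^{2n}].$$

If $J>0$, choose $S$ attaining it. With conditional probability at least $\gamma^L$, all $L$ thinnings show the pattern $y$ on $S$. Given this event, each of the $J$ points survives with probability at least $f^L$. By Jensen's inequality again, for every integer $m>2$,
$$E[Z^m]\ge\gamma^Lf^{mL}E[J^m].$$

Hölder's inequality gives
$$E[YJ]\le E[Y]^{1-2/m}\,E[Y^2]^{1/m}\,E[J^m]^{1/m}.$$
Insert the preceding bounds, take $L$-th roots, and let $L\to\infty$. All moments of $Z$ are finite, so
$$b^{-1}\le a^{-(1-2/m)}q^{2n/m}\gamma^{-1/m}f^{-1}.$$
Letting $m\to\infty$ yields $fa\le b$, a contradiction. Each $\mathcal N$ is therefore null. ∎

### E. Proof of Lemma 8

Let $\rho(\ell)$ be the probability that an interferer is idle in slot $\ell$, given that it is idle in slot $0$. Then $|\rho(\ell)-\beta|\le K\gamma^\ell$ for some $K$ and some $\gamma<1$.

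If $\rho(\ell)=1$ for some $\ell\ge1$, stationarity would give $\rho(i\ell)=1$ for all $i$, contradicting this bound. Hence $\rho_*:=\sup_{\ell\ge1}\rho(\ell)<1$. Splitting the lags at $\ell=M$ gives
$$\sum_{\ell\ge1}|\rho(\ell)^M-p|\le M(\rho_*^M+p)+O(pM\gamma^M)\to0 .$$
The free-slot indicators have covariance $p(\rho(\ell)^M-p)$ at lag $\ell$. Both variance claims follow.

If $q$ is not a prime power, Theorem 1(b) gives Poisson limits. These imply light bursts and the exponential law.

It remains to prove convergence of moments. From any joint state, the $M$ chains are within $O(M\gamma^M)$ of stationarity in total variation after $M$ slots, for a suitable $\gamma<1$. A block of $M+\lfloor1/p\rfloor$ slots therefore contains a free slot with probability at least $1-e^{-1}-o(1)$, given the past. For large $M$ this is at least $1/2$, so
$$P\big(A_M>i(1+Mp)\big)\le2^{-i}\qquad(i\ge1).$$
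Since $Mp\to0$, every power of $A_M$ is uniformly integrable, and $E[A_M^z]\to z!$. ∎
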